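\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Arbitrarily Varying Channels with an Eavesdropping Jammer:\\ Super-Activation of Ordinary Message Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite arbitrarily varying classical-quantum channels whose eavesdropper and jammer are one party. She chooses each channel state, free of cost constraints, using what she overheard in earlier channel uses. The legal users share no randomness. We prove that in this model the ordinary capacity, with no secrecy requirement, can be super-activated, and that classical channels suffice: two channels of capacity zero can have an arbitrarily large joint capacity, even if they are never used at the same time. For parallel use we determine all channels that can be activated. A channel of capacity zero has an activating partner if and only if its legal link has positive randomness assisted capacity. For use in turn we give two single-letter reasons for zero capacity, symmetrizability and a new condition called screenability. Each defines a maximal class of channels that are jointly useless.
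\end{abstract}

\tableofcontents

\section{Introduction}

Two channels that carry nothing separately may be expected to carry nothing together. A failure of this rule is called super-activation. Smith and Yard found it for the quantum capacity \cite{SY}, and it was recently established for the private capacity of quantum channels \cite{ZW,UHE}. Our subject is super-activation for the most basic task, the reliable transmission of a classical message that need not be secret.

In an arbitrarily varying channel \cite{BBT} a jammer selects the channel state in every use. Suppose that she hears nothing. Then the capacity without shared randomness is either zero or equal to the randomness assisted capacity \cite{Ahl}, and it is zero exactly when the channel is symmetrizable \cite{Eri,CN}. The same holds for classical-quantum channels \cite{AB}. A product of symmetrizable channels is symmetrizable, so there is no super-activation.

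An arbitrarily varying wiretap channel has an eavesdropper as well. Its secrecy capacity can be super-activated, both for classical channels \cite{BS,NWB} and for classical-quantum channels \cite{BCDN1}. For this reason super-activation has been described as a feature peculiar to secure communication \cite{SBP}. The examples for non-secret messages in \cite{ANB} concern receive diversity and rely on constraints that tie the states of the branches together.

The starting point of this work is the paper of Boche, Cai, Deppe and N\"otzel \cite{BCDN}, which characterizes super-activation of the secrecy capacity. They point out that their earlier codes depend on the eavesdropper being unable to talk to the jammer, and they introduce a stronger code concept in response. Their criteria still range over state sequences fixed in advance, and they do not require the stronger code concept for super-activation. The case in which the two attackers are one player is singled out as open in \cite{BCCG}. Listening jammers have been studied in other settings, among them the myopic channels of \cite{Sar,DJL} and the feedback snooping channels of \cite{SRL}.

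We ask what becomes of super-activation when the jammer may use all earlier outputs of the wiretap channel. Our answers are as follows.

\begin{itemize}
\item Super-activation no longer needs a secrecy requirement. We give two finite classical channels of capacity zero whose joint capacity is as large as we wish. One of them has three inputs, two states and two outputs. The pair can be chosen so that this persists under any prescribed delay in the jammer's hearing (Theorem \ref{explicit}).
\item When channels are used in parallel, a channel of capacity zero can be activated if and only if its legal link has positive randomness assisted capacity (Theorem \ref{main}).
\item When channels are used in turn, there are two single-letter classes of jointly useless channels, the symmetrizable and the screenable ones. Both are maximal: every channel outside a class has positive capacity together with a classical member of that class (Theorems \ref{zero} and \ref{main}).
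\end{itemize}

To our knowledge this is the first super-activation of the ordinary capacity for independent classical channels without cost constraints. Our results concern causal jammers only. We do not give a general capacity formula, and we do not decide whether every channel of capacity zero belongs to one of the two classes.

Several ideas come from earlier work. The picture of two different reasons for zero capacity is that of \cite{SY}, and activating every resource outside a convex class is in the spirit of \cite{Mas}. Screenability is a two-hypothesis form of vanishing intrinsic information \cite{MW}. The reduction to classical outputs is from \cite{AB}. Pairwise comparison of candidates goes back to \cite{CN}, and resolving a list by a hash is as in \cite{Lan}. Letting a bit select one of two independent strings is reminiscent of non-malleable commitments \cite{DDN}, and our adaptive attacks resemble approachability strategies \cite{Bla}.

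Section \ref{defs} contains the definitions. Section \ref{mainsec} proves the two zero-capacity criteria and then the main theorem. Section \ref{apps} gives the explicit pair and draws consequences.

\section{Basic Definitions and Communication Scenarios}\label{defs}

All sets are finite, all Hilbert spaces are finite-dimensional, and logarithms are to base $2$. We write $P(\A)$ for the probability distributions on $\A$.

\begin{definition}
A \emph{channel} $\N$ is a family of states $\{\rho_{a,t}: a\in\A,\ t\in\theta\}$ on $H\otimes H'$. The sender chooses $a$, and the jammer chooses $t$. The receiver obtains $H$ and the jammer obtains $H'$. The marginals are $W_t(a)$ and $V_t(a)$, and
\[W_q(p):=\sum_{a,t}p(a)q(t)W_t(a)\qquad\text{for } p\in P(\A),\ q\in P(\theta).\]
The channel is \emph{unheard} if $\dim H'=1$. It is \emph{public} if both parties obtain the same classical symbol, i.e.,
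$\rho_{a,t}=\sum_y \mathsf{W}_t(y|a)\,|y\rangle\langle y|\otimes|y\rangle\langle y|$.
\end{definition}

The pairs $(W_t,V_t)$ form an arbitrarily varying classical-quantum wiretap channel as in \cite{BCDN}. We specify the joint state because it matters once the jammer reacts to what she hears.

\begin{definition}
In an \emph{attack} the jammer keeps a quantum memory of arbitrary finite size. Before use $i$ she applies an instrument to it, whose outcome is the state $t_i$. After the use she adds her output to the memory. She knows the code but not the sender's private randomness. The attack has \emph{delay} $d$ if the output of use $i$ becomes available only for use $i+d$. Unless stated otherwise, $d=1$.
\end{definition}

\begin{definition}
An $(n,J_n)$ \emph{code} consists of a stochastic encoder from $\{1,\dots,J_n\}$ to $\A^n$ and a measurement on $H^{\otimes n}$ with outcomes in $\{1,\dots,J_n\}$. A rate $R$ is achievable if there are codes with $\liminf\frac1n\log J_n\geq R$ whose average error tends to zero uniformly over all attacks. The supremum of achievable rates is the \emph{capacity} $C(\N)$. A code is \emph{perfectly secret} if, under every attack, the jammer's final state does not depend on the message.
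\end{definition}

Secrecy is not part of the definition of $C$. Our converses hold for the average error. Our codes have vanishing maximal error, so they also withstand a jammer who knows the message.

\begin{definition}
The \emph{parallel} channel $\N\otimes\N'$ has the output states $\rho_{a,t}\otimes\rho'_{a',t'}$. In the \emph{system} $\N_1*\dots*\N_k$ the channels are used \emph{in turn}: each cycle uses every member once, in this order, and the jammer hears each use before she chooses the next state. Rates are counted per cycle. Two channels of capacity zero are \emph{super-activated} if their joint capacity is positive.
\end{definition}

The jammer is stronger against use in turn, so $C(\N*\N')\leq C(\N\otimes\N')$. A member of a system can be left \emph{idle}: the sender inputs a fixed letter and the receiver ignores the output.

\begin{remark}\label{restart}
Suppose that the receiver measures the outputs block by block. Conditioned on the message, the earlier inputs and his earlier outcomes, the jammer's memory is in some state. If the sender draws the next block with fresh randomness, the jammer's action on that block is therefore again an attack.
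\end{remark}

\begin{definition}
The channel $\N$ is \emph{symmetrizable} if there are $\tau_a\in P(\theta)$ with $W_{\tau_{a'}}(a)=W_{\tau_a}(a')$ for all $a,a'\in\A$. It is \emph{erasable} if $W_q(a)$ is independent of $a$ for some $q\in P(\theta)$.
\end{definition}

The randomness assisted capacity of the legal link is $\max_p\min_q\chi(p;W_q)$, where $\chi$ is the Holevo quantity \cite{AB}. Taking $p$ uniform shows that it is zero exactly when $\N$ is erasable.

\begin{definition}
A \emph{probe} with outcome set $\Omega$ is a family of operators $M_{\omega,t}\geq0$ on $H'$ with $\sum_\omega M_{\omega,t}=q(t)\,\mathrm{id}_{H'}$ for some $q\in P(\theta)$. The jammer carries it out by drawing $t$ from $q$ and then measuring her output. On input $a$ and outcome $\omega$ the receiver holds the subnormalized state
\[\rho_{a,\omega}:=\sum_t\tr_{H'}\bigl[\rho_{a,t}(\mathrm{id}_H\otimes M_{\omega,t})\bigr].\]
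The channel is \emph{screenable} if for all $p_0,p_1\in P(\A)$ there are probes $M^0,M^1$ with a common outcome set, operators $\sigma_\omega\geq 0$ on $H$, and distributions $\pi_w(\cdot|\omega)\in P(\A)$ such that
\begin{equation}\label{screen}
p_w(a)\,\rho^w_{a,\omega}=\pi_w(a|\omega)\,\sigma_\omega\qquad\text{for all } w\in\{0,1\},\ a,\ \omega .
\end{equation}
\end{definition}

Condition \eqref{screen} says that the jammer can produce a record $\omega$ whose law is the same under the two hypotheses. Given this record, the receiver's state depends neither on the hypothesis nor on the input.

\begin{lemma}\label{special}
1) An unheard channel is screenable if and only if it is erasable.

2) A public channel is screenable if and only if for all $p_0,p_1\in P(\A)$ there are $q_0,q_1\in P(\theta)$ with $W_{q_0}(p_0)=W_{q_1}(p_1)$.
\end{lemma}

\begin{proof}
1) If $W_q$ is constant, use $q$ and a single outcome. Conversely, take $p_0$ uniform. For an unheard channel $\tr\rho^0_{a,\omega}$ does not depend on $a$, so \eqref{screen} gives $\rho^0_{a,\omega}=\sigma_\omega$ for all $a$. Summing over $\omega$ shows that $W_{q_0}$ is constant.

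2) Given $q_0,q_1$, let $\omega$ be the public output and let $\pi_w$ be the posterior distribution of the input. For the converse, sum \eqref{screen} over $a$ and $\omega$.
\end{proof}

The failure of the condition in 2) is Ahlswede's sufficient condition for positive capacity; see \cite{Ahl} and the discussion in \cite{CN}.

For arbitrary probes $M^0,M^1$ and arbitrary $\sigma_\omega\geq 0$ and $\pi_w$ we define the \emph{defect}
\[\Delta:=\sum_{w,a,\omega}\bigl\|p_w(a)\rho^w_{a,\omega}-\pi_w(a|\omega)\sigma_\omega\bigr\|_1 .\]

\begin{lemma}\label{stable}
For fixed $p_0,p_1$ the infimum of $\Delta$ is attained with $|\Omega|\leq D:=2|\theta|(\dim H')^2+1$. In particular, if $\N$ is not screenable, there are $p_0,p_1$ and $\Delta_*>0$ such that always $\Delta\geq\Delta_*$.
\end{lemma}

\begin{proof}
To each $\omega$ associate the vector in $\mathbb{R}^D$ formed by the Hermitian operators $M^w_{\omega,t}$ and the contribution of $\omega$ to $\Delta$. Multiplying these operators and $\sigma_\omega$ by $\lambda\geq0$ multiplies the vector by $\lambda$. By Carath\'eodory's theorem for cones, the sum of all the vectors is a non-negative combination of at most $D$ of them. This gives probes with at most $D$ outcomes and the same defect. For $|\Omega|=D$ and bounded $\Delta$ all parameters range over a compact set.
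\end{proof}

\section{Super-Activation under an Eavesdropping Jammer}\label{mainsec}

\subsection{Two Reasons for Zero Capacity}

Let $P$ be a distribution on the inputs of $n$ cycles of a system. We denote by $K(P)$ the set of the receiver's states that attacks can produce from $P$. A single channel counts as a system with one member.

\begin{lemma}\label{confuse}
If $K(P_0)\cap K(P_1)\neq\emptyset$ for all $n$ and all $P_0,P_1$, then the capacity is zero. The same holds with attacks of any given delay.
\end{lemma}

\begin{proof}
Take a code with at least two messages. Split the messages into two parts, each containing at least a third of them, and let $P_w$ be the average input distribution of part $w$. Choose attacks $\Lambda_w$ that turn $P_w$ into the same state. On this state the decoder outputs a message of part $w$ with probability at most $1/2$ for some $w$. Under that $\Lambda_w$ the average error is at least $1/6$.
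\end{proof}

\begin{theorem}\label{zero}
If the members of $\N_1*\dots*\N_k$ are all symmetrizable, or all screenable, then its capacity is zero.
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma \ref{confuse}. The symmetrizable case is Ericson's argument \cite{Eri}. Against $P_w$ the jammer draws a word $(a'_i)$ from $P_{1-w}$ and draws each $t_i$ from $\tau_{a'_i}$. The resulting state is the same for $w=0$ and $w=1$.

For screenable channels we use induction on the number $n$ of single uses, allowing any sequence of members. The case $n=0$ is trivial. Let $p_w$ be the marginal of $P_w$ on the first letter. Against $P_w$ the jammer starts with the probe $M^w$ from \eqref{screen}. For the outcome $\omega$ and the remaining inputs $a_2^n$, the receiver's first output is
\[\sum_{a_1}P_w(a_1,a_2^n)\rho^w_{a_1,\omega}=P_w^\omega(a_2^n)\,\sigma_\omega,\qquad
P_w^\omega(a_2^n):=\sum_{a_1}\pi_w(a_1|\omega)P_w(a_2^n|a_1).\]
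If $\sigma_\omega\neq0$, then $P^\omega_0$ and $P^\omega_1$ are probability distributions. By induction there are attacks on the remaining uses that turn both into one state $\Sigma_\omega$. The jammer knows $\omega$ and continues with the appropriate attack. For either $w$ the receiver obtains $\sum_\omega\sigma_\omega\otimes\Sigma_\omega$.
\end{proof}

For positive results we need the opposite situation. We call a system \emph{separated} if there are $n$, $P_0$, $P_1$, a Hermitian operator $G$ and $\gamma>0$ such that
\[\tr G\sigma\geq\gamma\ \text{ for all }\sigma\in K(P_0),\qquad \tr G\sigma\leq-\gamma\ \text{ for all }\sigma\in K(P_1).\]
This holds in particular if some $K(P_0)$ and $K(P_1)$ are disjoint compact convex sets.

\begin{lemma}\label{amplify}
1) A separated system has positive capacity.

2) Suppose in addition that there are codes of rate $R$ whose decoder outputs a list of bounded size, which contains the message with probability tending to one, uniformly over messages and attacks. Then the capacity is at least $R$.
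\end{lemma}

\begin{proof}
1) To send a bit $w$, the sender transmits independent blocks drawn from $P_w$. The receiver measures $G$ on each block and takes the sign of the sum. By Remark \ref{restart} and Azuma's inequality, a fixed number of blocks makes the error at most $1/10$ under every attack.

Now send in this way the bits of a word from a binary code of positive rate and relative distance at least $1/3$. Such codes exist by the Gilbert--Varshamov bound. Each bit is wrong with conditional probability at most $1/10$ given the past. By Azuma's inequality, fewer than a sixth of the bits are wrong with probability tending to one.

2) Identify the messages of the list code of length $n$ with distinct polynomials of degree $O(n)$ over the field with $2^{\lceil\sqrt n\rceil}$ elements. After transmitting the message $f$, the sender draws a uniform field element $z$ and sends $(z,f(z))$ by 1). This takes $O(\sqrt n)$ cycles. The list is independent of $z$, so some wrong member agrees with $f$ at $z$ with probability $O(n2^{-\sqrt n})$.
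\end{proof}

\subsection{The Characterization of Super-Activation}

We now show that both criteria of Theorem \ref{zero} are maximal. For $Q\geq3$ let $\mathcal{U}_Q$ be the unheard classical channel with $\A=\theta=\{1,\dots,Q\}$ whose output is the set $\{a,t\}$. It is symmetrized by letting $\tau_a$ be the point mass at $a$. It is not erasable, because the output always contains $a$ and has at most two elements.

\begin{theorem}\label{main}
Let $\N$ be a channel.

1) There is a symmetrizable $\N'$ with $C(\N*\N')>0$ if and only if $\N$ is not symmetrizable. In that case $C(\N*\N')>0$ for every unheard $\N'$ that is not erasable, and $C(\N*\mathcal{U}_Q)\geq\log Q-1$. These two bounds hold with perfectly secret codes.

2) There is a screenable $\N'$ with $C(\N*\N')>0$ if and only if $\N$ is not screenable.

3) There is an $\N'$ with $C(\N')=0$ and $C(\N\otimes\N')>0$ if and only if $\N$ is not erasable.

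In 2) and 3), whenever a partner exists, it can be chosen public and screenable, and such that the joint capacity exceeds any prescribed number.
\end{theorem}

\begin{proof}
The necessity of the conditions in 1) and 2) is Theorem \ref{zero}. For 3), let $W_q$ be constant. The jammer draws the states of $\N$ independently from $q$ and ignores what she hears on $\N$. The receiver's outputs of $\N$ are then in a fixed state, independent of everything on $\N'$. Hence $C(\N\otimes\N')\leq C(\N')$. It remains to construct the partners and the codes.
\medskip

\noindent\textit{i) An Antisymmetric Score}
\medskip

Let $\N$ be non-symmetrizable. The receiver applies an informationally complete measurement to each output. It acts injectively on Hermitian operators, so the resulting classical channel $\mathsf{W}_t(y|a)$ is not symmetrizable either.

As $(\tau_{a'})_{a'}$ varies, the arrays $(\mathsf{W}_{\tau_{a'}}(y|a))_{a,a',y}$ form a compact convex set. This set misses the subspace of arrays symmetric in $a,a'$. Hence some array $g_0$ is orthogonal to that subspace and has positive inner product with the whole set. Orthogonality means that $g_0(a,a',y)=-g_0(a',a,y)$. Put
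\[\psi(a'):=\min_t\frac1{|\A|}\sum_{a,y}g_0(a,a',y)\mathsf{W}_t(y|a),\qquad \gamma:=\frac1{|\A|}\sum_{a'}\psi(a').\]
Choosing each $\tau_{a'}$ as a minimizing point mass shows $\gamma>0$. The array $g(a,a',y):=g_0(a,a',y)+\psi(a)-\psi(a')$ is again antisymmetric, and
\begin{equation}\label{drift}
\frac1{|\A|}\sum_{a,y}g(a,a',y)\mathsf{W}_t(y|a)\geq\gamma\qquad\text{for all } a',t.
\end{equation}
Given outputs $y^\ell$, we say that $x\in\A^\ell$ \emph{beats} $x'\in\A^\ell$ if $\sum_i g(x_i,x'_i,y_i)>0$. Two words cannot beat each other.
\medskip

\noindent\textit{ii) Activation by an Unheard Channel}
\medskip

Let $\N'$ be unheard and not erasable. An informationally complete measurement turns it into a classical channel that is not erasable, and so has positive randomness assisted capacity. We use the following result.

\begin{lemma}[Elimination of correlation, \cite{BBT,Ahl}]\label{elim}
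Let $R'$ be smaller than the randomness assisted capacity of a classical arbitrarily varying channel. For all large $m$ there are $m^2$ deterministic codes of length $m$ on a common set of at least $2^{mR'}$ messages such that, for every state sequence, the mean of their average errors is at most $1/40$.
\end{lemma}

Apply it with $m=O(\ell)$. After discarding at most half of the messages and grouping the others into $|\A|^\ell$ classes of equal size, we can encode a uniform word of $\A^\ell$ with mean error at most $1/20$. The sender picks one of the $m^2$ codes privately at random, and the receiver runs all $m^2$ decoders. He obtains a list of at most $m^2$ words. It contains the transmitted word with probability at least $19/20$, provided that the states are independent of the sender's choices.

To send a bit $w$, the sender draws two independent uniform words $x_0,x_1\in\A^\ell$. While $\N$ is idle, she transmits first $x_0$ and then $x_1$ over $\N'$ in the way just described. The receiver obtains lists $L_0$ and $L_1$. Afterwards she transmits $x_w$ uncoded over $\N$. The receiver decides for $v$ if some word of $L_v$ beats all words of $L_{1-v}$. At most one $v$ has this property.

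During the first two transmissions the jammer hears nothing about the sender's choices. Thus $x_w\in L_w$ with probability at least $19/20$. Moreover, $x_w$ is independent of the pair formed by $L_{1-w}$ and the jammer's memory. In the last transmission, condition on $L_{1-w}$, on the earlier letters and outcomes, and on the current state. The current letter of $x_w$ is then still uniform.

By \eqref{drift} and Azuma's inequality, $x_w$ fails to beat a given word of $L_{1-w}$ with probability at most $e^{-c\ell}$, for a constant $c>0$. The error is therefore at most $1/20+m^2e^{-c\ell}$, which is below $1/10$ for large $\ell$. So $\N*\N'$ is separated, with $G$ the difference of the two decoding operators, and its capacity is positive by Lemma \ref{amplify}.

Every input of $\N$ in this code is an idle letter or a fresh uniform letter, whatever the bits are. Since $\N'$ is unheard, the code is perfectly secret.
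\medskip

\noindent\textit{iii) The Forecast Channel}
\medskip

Now let $\N$ be non-screenable, and take $p_0,p_1,\Delta_*$ from Lemma \ref{stable}. Put $k:=|\A|$ and $\X:=\{0,1\}\times\A$, and fix
\[0<\eta<\min\Bigl\{\frac1{8k},\frac{\Delta_*}{56k}\Bigr\}.\]
Let $\Phi\subset P(\X)$ be a finite $\eta$-net in the maximum norm.

We define a public channel $\F$ with input alphabet $\X$. A state consists of two \emph{forecasts} $\phi_0,\phi_1\in\Phi$, a selector $b\in\{0,1\}$ and a correction $c\in\{-\eta,\eta\}^\X$. On input $x$ the output is $(\phi_0,\phi_1,j,x',s)$. Here $(j,x')$ is uniform on $\{0,1\}\times\X$, and $s\in\{-1,1\}$ has the conditional mean
\begin{equation}\label{forecast}
\tfrac12\,1_{[j=b]}\bigl(1_{[x'=x]}-\phi_b(x')+c(x')\bigr).
\end{equation}

Given $r_0,r_1\in P(\X)$, the jammer chooses $\phi_w$ within $\eta$ of $r_w$ for both $w$. Against $r_w$ she sets $b=w$ and draws $c$ with mean $\phi_w-r_w$. Then \eqref{forecast} averages to zero, and the output has the same law in both cases. By Lemma \ref{special}, $\F$ is screenable.
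\medskip

\noindent\textit{iv) Activation by the Forecast Channel}
\medskip

Consider one cycle of $\N*\F$. Under $P_w$ the sender draws $a$ from $p_w$, inputs $a$ to $\N$, and inputs $(w,a)$ to $\F$. An attack on this cycle amounts to a probe for $\N$ whose outcome is the state of $\F$. These probes form a compact convex set, and the receiver's state is linear in the probe. So $K(P_0)$ and $K(P_1)$ are compact and convex. We claim that they are disjoint.

Suppose that the probes $M^0$ and $M^1$ produce the same state from $P_0$ and $P_1$, respectively. Fix the visible part $\omega=(\phi_0,\phi_1)$ of the outcome, and define the positive operators
\[\mu^w_b(a):=p_w(a)\sum_c\rho^w_{a,(\omega,b,c)},\qquad m^w_b:=\sum_a\mu^w_b(a).\]
The joint states of $H$ and $\omega$ agree under the two hypotheses. Hence
\[\sigma_\omega:=m^0_0+m^0_1=m^1_0+m^1_1 .\]
Put $T:=\tr\sigma_\omega$ and assume $T>0$.

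The states also agree after we restrict to $j=b$ and $x'=(w,a)$ and weight by $s$. By \eqref{forecast}, and up to a common factor, hypothesis $w$ contributes $\mu^w_b(a)-\phi_b(w,a)m^w_b$, while hypothesis $1-w$ contributes $-\phi_b(w,a)m_b^{1-w}$. The correction $c$ adds to each of them a term of trace norm at most $\eta T$. Therefore
\begin{equation}\label{match}
\bigl\|\mu^w_b(a)-\phi_b(w,a)\,(m^w_b-m^{1-w}_b)\bigr\|_1\leq2\eta T\qquad\text{for all } w,a,b.
\end{equation}
Write $\phi_b(w):=\sum_a\phi_b(w,a)$. Summing the operators in \eqref{match} over $a$ and taking the trace gives
\[\phi_b(1-w)\tr m^w_b+\phi_b(w)\tr m_b^{1-w}\leq2k\eta T .\]
For each $b$ choose $w_b$ with $\phi_b(w_b)\geq1/2$. Then
\begin{equation}\label{small}
\tr m_b^{1-w_b}\leq4k\eta T .
\end{equation}
If $w_0=w_1$, adding the two inequalities \eqref{small} gives $T\leq8k\eta T$, which is false.

So for each $w$ there is exactly one $b$ with $w_b=w$. By \eqref{small}, both $m_b^{1-w}$ and $m^w_{1-b}$ have trace at most $4k\eta T$. Using $m_b^w=\sigma_\omega-m^w_{1-b}$ and \eqref{match}, we obtain
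\[\sum_a\bigl\|\mu^w_0(a)+\mu^w_1(a)-\phi_b(w,a)\sigma_\omega\bigr\|_1\leq(4+2+8)\,k\eta T=14k\eta T .\]
Taking traces shows that $(1-\phi_b(w))T\leq14k\eta T$. Consequently, replacing $\phi_b(w,a)$ by the distribution $\pi_w(a|\omega):=\phi_b(w,a)/\phi_b(w)$ increases the last sum to at most $28k\eta T$.

Now merge all outcomes of $M^w$ that have the same $\omega$. For the merged probes, $p_w(a)\rho^w_{a,\omega}=\mu^w_0(a)+\mu^w_1(a)$. Outcomes with $T=0$ contribute no defect, and the values of $T$ sum to one. The defect is thus at most $56k\eta<\Delta_*$, a contradiction. Hence $\N*\F$ is separated, and Lemma \ref{amplify} proves 2).
\medskip

\noindent\textit{v) Parallel Use}
\medskip

Let $\N$ be non-erasable, and let $\N^\circ$ be the unheard channel with outputs $W_t(a)$. By Lemma \ref{special} it is not screenable. Construct $\F$ for $\N^\circ$ as in iii). In one use of $\N\otimes\F$ the jammer chooses both states before she hears either output. Her attack is therefore a probe for $\N^\circ$ whose outcome is the state of $\F$. By iv) the sets $K(P_0)$ and $K(P_1)$ are disjoint. So $\N\otimes\F$ is separated, while $C(\F)=0$ by Theorem \ref{zero}. This proves 3).
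\medskip

\noindent\textit{vi) Large Rates}
\medskip

Let $\alpha\in(0,1]$ and $\delta>0$. A \emph{pattern} is a sequence of $n$ entries, each blank or a subset of $\{1,\dots,Q\}$ with one or two elements, of which at least $\alpha n$ are not blank. A word fits a pattern if each of its letters lies in the corresponding set, wherever there is one.

Draw $\lfloor(Q/2)^{\alpha n}2^{-\delta n}\rfloor$ words independently and uniformly. At least $L$ of them fit a given pattern with probability at most $2^{-\delta nL}$. There are at most $(Q^2+1)^n$ patterns. So for a constant $L>\delta^{-1}\log(Q^2+1)$ there is a code in which fewer than $L$ words fit any pattern.

With $\alpha=1$ this is a list code for $\mathcal{U}_Q$. Step ii) and Lemma \ref{amplify} give $C(\N*\mathcal{U}_Q)\geq\log Q-1$. Perfect secrecy is preserved because $\N$ is idle while the list code is sent. This completes 1).

For 2) and 3), replace $\F$ by the following public channel $\F'$. It takes an input and a state for $\F$, and also an input $u$ and a state $v$ in $\{1,\dots,Q\}$. A fair coin, shown in the output, decides whether the rest of the output is that of $\F$ or the set $\{u,v\}$.

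Given two input distributions, the jammer treats their marginals on $\X$ as in iii), and draws $v$ from the $u$-marginal of the opposite hypothesis. The two output laws coincide, so $\F'$ is screenable. The joint system remains separated: use the observable of iv) or v) when the coin selects $\F$, and zero otherwise. With probability tending to one, at least a third of $n$ outputs are sets. The list code with $\alpha=1/3$ and Lemma \ref{amplify} now give a joint capacity of at least $\frac13(\log Q-1)$, and $Q$ is arbitrary.
\end{proof}

\section{Delayed Eavesdropping and Applications}\label{apps}

\subsection{An Explicit Classical Pair}

Theorem \ref{main} yields super-activation as soon as one channel lies in exactly one of the two classes. We now give a very small such channel, and show that the jammer need not react immediately.

For $0<\epsilon<1$ let $\mathcal{P}_\epsilon$ be the public channel with inputs $a\in\{-1,0,1\}$ and states $t\in\{-1,1\}$ defined as follows. Its output is $Y=t$, except that for $a=-t$ it is $Y=a$ with probability $\epsilon$. Equivalently,
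\begin{equation}\label{mean}
\mathbb{E}[Y\mid a,t]=\epsilon a+(1-\epsilon|a|)\,t .
\end{equation}

\begin{theorem}\label{explicit}
Let $d\geq1$, $0<\epsilon\leq1/(12d)$ and $Q\geq3$. The classical channels $\mathcal{P}_\epsilon$ and $\mathcal{U}_Q$ both have capacity zero, even if only attacks of delay $d$ are allowed. Nevertheless, against all attacks,
\[C(\mathcal{P}_\epsilon\otimes\mathcal{U}_Q)\geq C(\mathcal{P}_\epsilon*\mathcal{U}_Q)\geq\log Q-1,\]
and the rate $\log Q-1$ is achievable with perfect secrecy.
\end{theorem}

\begin{proof}
The symmetrizing attack on $\mathcal{U}_Q$ uses no hearing at all. By Theorem \ref{main} it remains to prove two facts about $\mathcal{P}_\epsilon$.
\medskip

\noindent\textit{i) The Channel Is Not Symmetrizable}
\medskip

Suppose it were, and let $z_a$ be the mean of $\tau_a$. By \eqref{mean},
\[\epsilon a+(1-\epsilon|a|)z_{a'}=\epsilon a'+(1-\epsilon|a'|)z_a .\]
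The choice $a'=0$ gives $z_{\pm1}=\pm\epsilon+(1-\epsilon)z_0$. The choice $a=1$, $a'=-1$ then gives $2\epsilon=(1-\epsilon)(z_1-z_{-1})=2\epsilon(1-\epsilon)$, which is false.
\medskip

\noindent\textit{ii) A Delayed Attack Makes the Output Uniform}
\medskip

Fix any distribution of the input word $A^n$. We construct an attack of delay $d$ under which $Y^n$ is exactly uniform. Lemma \ref{confuse} then gives capacity zero. The jammer will draw every state with fresh randomness, and with a mean in $[-2\epsilon,2\epsilon]$ determined by what she knows.

Assume that this has been done for the first $i-1$ uses and that $Y^{i-1}$ is uniform. Condition throughout on the outputs up to use $i-d$, which she has heard. Let $Y'$ be the $h\leq d-1$ outputs since then, and let $S$ be the corresponding $h$ states, which she knows. She draws $t_i$ with mean $f(S)$. By \eqref{mean}, $Y_i$ is a fair sign independent of the earlier outputs if
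\begin{equation}\label{linear}
\sum_s\Gamma(y',s)f(s)=-\epsilon\,\mathbb{E}[A_i\mid Y'=y']\qquad\text{for all } y'\in\{-1,1\}^h,
\end{equation}
where
\[\Gamma(y',s):=\mathbb{E}\bigl[(1-\epsilon|A_i|)\,1_{[S=s]}\bigm| Y'=y'\bigr].\]

The square matrix $\Gamma$ is non-negative and its row sums are at most one. Given the whole past, each state takes a prescribed value with probability at least $(1-2\epsilon)/2$. The output then copies it with probability at least $1-\epsilon$. Since $\Pr(Y'=y')=2^{-h}$, it follows that
\[\Gamma(y',y')\geq(1-\epsilon)^{h+1}(1-2\epsilon)^h\geq1-3d\epsilon\geq\tfrac34 .\]
Hence $\mathrm{id}-\Gamma$ has norm at most $1/2$ as an operator on $\ell_\infty$, and $\Gamma^{-1}$ has norm at most $2$. So \eqref{linear} has a solution with $|f|\leq2\epsilon$, which completes the induction.
\end{proof}

The joint code never uses the two channels at the same time, and it tolerates a jammer without extra delay. The gain therefore does not come from giving her less time to react.

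\subsection{Some Applications}

We first obtain a complete single-letter positivity criterion for systems built from the two extreme kinds of channels.

\begin{corollary}
Let every member of $\N_1*\dots*\N_k$ be unheard or public. The capacity of the system is positive if and only if some member is not symmetrizable and some member is not screenable.
\end{corollary}

\begin{proof}
Necessity is Theorem \ref{zero}. For sufficiency, consider a member that is not screenable. If it is public, Lemma \ref{special} gives $p_0,p_1$ for which the compact convex sets $K(p_0)$ and $K(p_1)$ are disjoint, and Lemma \ref{amplify} applies. If it is unheard, it is not erasable by Lemma \ref{special}. Step ii) of the proof of Theorem \ref{main} then applies to it and to the non-symmetrizable member. The transmissions in that step are consecutive, so the two members may coincide.
\end{proof}

In parallel use, super-activation can require arbitrarily many channels.

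\begin{corollary}
Some parallel power $\N^{\otimes k}$ has positive capacity if and only if $\N$ is not symmetrizable. For $\N=\mathcal{P}_\epsilon$ with $\epsilon\leq1/(12d)$, the least such $k$ exceeds $d$. Hence, for arbitrarily large $k$, there are $k$ classical channels with positive parallel capacity of which any $k-1$ have parallel capacity zero.
\end{corollary}

\begin{proof}
Parallel powers of a symmetrizable channel are symmetrizable. If $\N$ is not symmetrizable, then by \cite{CN,AB} there is a code for two messages, of some length $k$, whose average error is below $1/8$ for every fixed state sequence. Both conditional errors are then below $1/4$. This code occupies a single use of $\N^{\otimes k}$, within which the jammer cannot adapt. So $\N^{\otimes k}$ is separated.

For $k\leq d$, arrange the letters of successive uses of $\mathcal{P}_\epsilon^{\otimes k}$ in one sequence. An attack of delay $d$ on this sequence needs only the outputs of earlier parallel uses. Theorem \ref{explicit} gives $C(\mathcal{P}_\epsilon^{\otimes k})=0$.
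\end{proof}

One might suspect that activation in turn always rests on some secret communication. The last corollary shows that it does not. It also exhibits a difference between a classical and a quantum copy of the receiver's output.

\begin{corollary}
Let $\beta_0,\beta_1,\beta_2$ be pure states that are linearly independent as operators. Let $\N$ be given by $\rho_{a,t}=\beta_{a+t}\otimes\beta_{a+t}$ for $a,t\in\{0,1\}$. Then $C(\N)=0$.

1) If the three states are pairwise orthogonal, then $C(\N*\N')=0$ for every symmetrizable or screenable $\N'$.

2) If they are pairwise non-orthogonal, then $C(\N*\N')$ is arbitrarily large for suitable public channels $\N'$ of capacity zero.
\end{corollary}

\begin{proof}
The channel is symmetrized by the point masses $\tau_a$ at $a$. In case 1) it is public, and $q_w:=p_{1-w}$ satisfies the condition of Lemma \ref{special}. So it lies in both classes, and Theorem \ref{zero} applies.

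In case 2) we show that it is not screenable and apply Theorem \ref{main}. Take $p_0$ uniform and any probe, and choose $t$ with $q(t)>0$. No measurement distinguishes $\beta_t$ from $\beta_{t+1}$ perfectly. Hence some outcome $\omega$ has $\tr M_{\omega,t}\beta_{a+t}>0$ for both values of $a$.

Now $\rho_{0,\omega}$ is a non-zero combination of $\beta_0,\beta_1$, and $\rho_{1,\omega}$ is a non-zero combination of $\beta_1,\beta_2$. Condition \eqref{screen} would make them proportional, and hence both multiples of $\beta_1$. But $\rho_{0,\omega}$ has a positive $\beta_0$ component if $t=0$, and $\rho_{1,\omega}$ has a positive $\beta_2$ component if $t=1$.
\end{proof}

In case 2) the jammer can apply the receiver's decoder to her own outputs, on both channels, with the same probability of success. Nothing can be sent secretly, and the two channels still activate each other.

\end{document}
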